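# Fitting rational functions by interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fitting a rational function with $2k$ parameters to a time series $y:\{1,\dots,n\}\to\mathbb R$ under the sum of absolute errors. A common shortcut passes rational functions exactly through a few samples and keeps the best one. We determine how much this loses. For constant $k$ and signals in general position, the best interpolant through at most $2k$ samples is an $O(\log n)$-approximation, and this is tight for every $k\ge1$. In every $\ell_p$ norm with $p>1$ it is an $O(1)$-approximation. Both upper bounds follow from a pointwise statement: for every rational function, some interpolant has residual at most a constant times the Hardy–Littlewood maximal function of that function's residual. The constant must be at least exponential in $k$, and the bounds fail for arbitrary sample times. Finally, we show that perturbing the interpolated values removes the loss. This gives a $(1+\epsilon)$-approximation, with no increase in degree, in $n(\log n/\epsilon)^{O(1)}$ time for constant $k$.

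## 1 Background

Our starting point is *Coreset for rational functions*, cited below as CRF. It studies *rational function fitting* (RFF): given $y:[n]\to\mathbb R$, where $[n]=\{1,\dots,n\}$, minimize
$$\ell(r):=\sum_{x=1}^n|y(x)-r(x)|$$
over $r=p/q$ with $\deg p<k$ and $\deg q\le k$.

### 1.1 Interpolation

The optimal solver in CRF takes $(2kn)^{O(k)}$ time. Its experiments use a cheaper routine instead (CRF, Algorithm 6): draw $2k$ samples, interpolate them, and repeat. This is the scheme of RANSAC (Fischler & Bolles, 1981). The analysis in CRF (Lemma 21) is conditional. Among other things, it assumes a comparison between the denominators of the interpolant and of the unknown optimum.

### 1.2 Centroid sets

A *centroid set* is a finite set of candidates that contains an approximate solution. Before asking how to sample interpolants, one should ask whether a good one exists.

**Problem 1.** *Do the rational interpolants of a signal form a centroid set for RFF? If so, with what approximation factor?*

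For polynomials the factor is $1$, since the fitting problem is a linear program with an interpolating optimal vertex. For rational functions, noise in the samples moves the poles, and one pole near an unused sample can make the loss arbitrarily large. It is therefore not obvious that any finite factor is possible.

### 1.3 Related work

**Exact fits as approximations.** Jubran & Feldman (2018) construct centroid sets for piecewise log-Lipschitz functions and apply them to aligning points to lines. Every solution is matched by a candidate whose residuals are all larger by at most a constant factor. Our main theorem is modeled on this guarantee. We show that it is false for rational interpolants, and becomes true once a maximal function is inserted.

**Rational interpolation.** On a continuum, good approximants often interpolate their target; see Kroó & Peherstorfer (1988) and Trefethen (2026). For discrete data, the residual can change sign without vanishing at any sample. Drmač & Peherstorfer (2019) bound the effect of noise at given nodes, provided it is small relative to a condition number. Beckermann et al. (2016) relate spurious poles to conditioning. We make no assumption on smoothness, noise level or conditioning.

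**Fast fitting.** Har-Peled (2007) gives linear-time approximation schemes for $L_1$ fitting of shapes such as circles. For RFF, CRF computes in $n^{1+o(1)}$ time a piecewise rational fit whose number of pieces and approximation factor are polylogarithmic. It leaves open a near-linear-time constant-factor approximation (CRF, Section 2.1).

### 1.4 Novelty

To our knowledge, Problem 1 has not been studied. Theorems 1 and 3 settle its dependence on $n$ when interpolants of all degrees up to $k$ are allowed. Theorem 2 answers the question of CRF with factor $1+\epsilon$, for signals in general position.

The main tool is a dichotomy: either interpolation at nodes adapted to the poles is stable, or the function is close to one of lower degree. The principle that ill-conditioning calls for a lower degree is familiar from model reduction (Glover, 1984) and robust Padé approximation (Gonnet et al., 2013). Our version is pointwise, has constants independent of $n$, and allows poles arbitrarily close to the samples.

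## 2 Interpolants for rational function fitting

### 2.1 Definitions

Throughout, $k\ge1$, $n\ge2k$, $L:=2+2\ln n$ and $K:=120k^2$. Norms are taken over $[n]$.

**Definition 1** (type). A *pair of type $j$* consists of real polynomials $(p,q)$ with $\deg p<j$ and $\deg q\le j$. If $q\ne0$, the function $p/q$ is also said to have type $j$. Let $\mathcal R_j$ be the set of such functions with no pole in $[n]$, so that $\mathcal R_0=\{0\}$. Put $\mathrm{opt}_j:=\inf_{r\in\mathcal R_j}\ell(r)$. A function with a pole in $[n]$ has infinite loss.

CRF normalizes $q(0)=1$, which does not change the infimum.

**Definition 2** (interpolant). Let $S\subseteq[n]$ be a set of $2j$ *nodes*, and let $v\in\mathbb R^S$. The system
$$p(s)=v(s)q(s)\qquad(s\in S)\tag{1}$$
has a nonzero solution of type $j$, and every nonzero solution has $q\ne0$. Put $r_v:=p/q$. We call $v$ *regular* if, for every nonzero solution, $q$ has no zero in $S\cup\{0\}$. The *interpolants of $y$* are
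$$G_k(y):=\{r_{y|S}\;:\;S\subseteq[n],\ |S|\in\{0,2,\dots,2k\}\}.$$
The signal $y$ is *generic* if all these restrictions $y|S$ are regular.

The function $r_v$ is well defined, because for two solutions $p_1q_2-p_2q_1$ has degree below $2j$ and vanishes on $S$. For regular $v$, it equals $v$ on $S$ and admits the normalization of CRF.

Regularity is the nonvanishing of $2j+1$ determinants. They are polynomials in $v$, and are nonzero at the samples of $\sum_{i=1}^j1/(x+i)$. Hence almost every signal is generic, and arbitrarily small random noise makes any signal generic.

**Definition 3** (maximal function). For $e:[n]\to\mathbb R$, let $\mathcal Me(x)$ be the largest average of $|e|$ over an interval of $[n]$ that contains $x$.

**Theorem 1.** *There is $C_k\in(2k)^{O(k^2)}$ such that, for every generic signal $y$ and every $r\in\mathcal R_k$, some $f\in G_k(y)$ satisfies*
$$|y(x)-f(x)|\le C_k\,\mathcal M(y-r)(x)\qquad\text{for every }x\in[n].$$
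*Consequently $\min_{f\in G_k(y)}\ell(f)\le C_kL\cdot\mathrm{opt}_k$, and for $1<p\le\infty$,*
$$\min_{f\in G_k(y)}\|y-f\|_p\le\frac{2C_k}{1-1/p}\inf_{r\in\mathcal R_k}\|y-r\|_p.$$

See Appendices A and B for the proof.

### 2.2 Algorithms overview

**Two nodes for each pole.** A pole at distance $d\ge1$ from $[n]$ receives two nodes from a nearby window of length about $d$. An error at such a node spreads over the window and then decays like the inverse distance. The maximal function has the same tails, and summing them produces the factor $\log n$.

**Algorithm 2: finding the windows.** The optimal poles are unknown. We mark the poles of the current fit and the quantiles of its residual, and sample around the marks at all scales. A group of poles far from every mark may be missed. However, such a group can be translated to a sampled position at almost no cost.

**Algorithm 1: raising the degree.** Each degree takes two rounds. In the first, exact interpolation gives an $O(\log n)$-approximation. This fixes the scale of the noise, and in the second round we guess corrections to the interpolated values.

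### 2.3 Algorithms

For $z\in\mathbb C$, let $c(z)$ be the nearest point of $[n]$, with ties broken downward, and put $c(\infty):=1$. A *hop* from $Z\subseteq[n]$ picks $a\in Z$ uniformly and returns $x\in[n]$ with probability proportional to $1/(1+|x-a|)$. Below, $c^*$ is a sufficiently large absolute constant.

---

**Algorithm 1:** FIT$(y,k,\epsilon,\delta)$; see Theorem 2.

**Input:** A generic signal $y$, an integer $k\ge1$, and $\epsilon,\delta\in(0,1/2]$.
**Output:** A function $g\in\mathcal R_k$.

1. Set $N:=\lceil(2k)^{c^*k}L/\epsilon\rceil$ and $g:=0$.
2. For $j=1,\dots,k$, perform the following *round* twice. Make $\lceil N^{c^*k^2}\ln(2k/\delta)\rceil$ independent calls to TRIAL$(y,g,j,N)$. Then replace $g$ by the function of least loss among $g$ and their outputs.
3. Return $g$.

---

**Algorithm 2:** TRIAL$(y,g,j,N)$; see Lemma 5.

**Input:** A signal $y$, integers $j,N$, and $g\in\mathcal R_j$.
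**Output:** At most two functions of type $j$.

1. Set $\lambda:=\ell(g)$ and $Z:=\{1,n\}\cup\{c(z):z\text{ is a pole of }g\}$.
2. Scan $[n]$, summing $|y-g|$. Whenever the sum exceeds $\lambda/N$, add the current point to $Z$ and reset the sum.
3. Repeat $j$ times: add a hop from $Z$ to $Z$.
4. Let $S$ consist of $2j$ independent hops from $Z$. If two coincide, return nothing.
5. For each $s\in S$, draw $D_s$ uniformly from the powers of two in $[1,n]$. Draw $v(s)$ uniformly from the interval with center $y(s)$ and radius $3K\lambda/D_s$.
6. Return $r_{y|S}$ and $r_v$.

---

We count arithmetic operations, comparisons and uniform random draws on real numbers at unit cost. See Appendix C for the proof of the following theorem.

**Theorem 2.** *For generic $y$, with probability at least $1-\delta$, Algorithm 1 returns $g\in\mathcal R_k$ with $\ell(g)\le(1+\epsilon)\,\mathrm{opt}_k$. Its running time is in*
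$$(2k)^{O(k^3)}\cdot n\cdot(L/\epsilon)^{O(k^2)}\cdot\log(1/\delta).$$

For an arbitrary signal, first adding random noise of $\ell_1$ norm at most $\tau$ gives loss at most $(1+\epsilon)\mathrm{opt}_k+3\tau$. The running time does not depend on $\tau>0$.

## 3 Lower bounds

Three explicit families of signals show the limits of interpolation. See Appendix D for the proofs.

**Theorem 3.**

1. *If $\ln(n/2)>3k$, there is a generic signal with $\mathrm{opt}_k\le3$ whose interpolants all have loss at least $\dfrac{\ln(n/2)-3k}{k\,3^{k+1}}$.*
2. *If $k\ge2$ and $n=2k+1$, there is a generic signal with $\mathrm{opt}_k\le4/\binom{2k-1}{k}$ whose interpolants all have loss at least $1/2$.*
3. *If the $n\ge3$ sample times may be arbitrary reals, then already for $k=1$ there is a generic signal with $\mathrm{opt}_1\le3$ whose interpolants all have loss at least $(n-2)/3$.*

**Discussion.** By Part 1 and Theorem 1, the worst-case factor is $\Theta(\log n)$ for every fixed $k$. In particular, the interpolation routine of CRF is not a constant-factor approximation on all signals, even if it tries every subset. It also follows that $\mathcal M(y-r)$ cannot be replaced by $|y-r|$ in Theorem 1. Part 2 uses a slightly perturbed unit step, and shows that $C_k\ge4^{k-o(k)}$. Part 3 shows that an assumption on the sample times is needed.

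## 4 Future work and conclusion

For fixed degree, restricting RFF to interpolants costs a factor of order $\log n$, and perturbing the interpolated values gives a near-linear-time approximation scheme. The results are theoretical, and the constants are too large for practical use.

Two questions remain open. The best $C_k$ lies between $4^{k-o(k)}$ and $(2k)^{O(k^2)}$. Also, our proof may lower the degree, and we do not know whether interpolants through exactly $2k$ samples always suffice.

# Appendix

We write $a\preceq b$ for $a\le(2k)^{O(1)}b$, and $a\asymp b$ if $a\preceq b\preceq a$. We write $a\lesssim b$ for $a\le(2k)^{O(k)}b$. All implied constants are absolute.

## A Stability of interpolation

Let $1\le j\le k$ and $r=p/q\in\mathcal R_j\setminus\mathcal R_{j-1}$, where $(p,q)$ has type $j$. Then $p$ and $q$ are coprime. The $j$ *poles* of $r$ are the zeros of $q$, with multiplicity, together with $j-\deg q$ copies of $\infty$. Put
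$$\Delta(x,z):=\min\{n,|x-z|\},\qquad d(z):=\max\{1,\Delta(c(z),z)\}\in[1,n].$$

**Definition 4** (adapted nodes). A set $S\subseteq[n]$ of size $2j$ is *adapted* to $r$ if two nodes are assigned to each pole so that the following hold. Here $z_s$ is the pole of $s$, and $d_s:=d(z_s)$.

- (A1) $\Delta(s,z_s)\le Kd_s$ for every $s\in S$.
- (A2) $|s-s'|\ge d_s/K$ for all distinct $s,s'\in S$.
- (A3) Every point of $[n]$ at distance less than $1/2$ from a pole belongs to $S$.

For a function $e$ defined on $S$, put
$$w_s(\zeta):=\frac{d_s}{d_s+|\zeta-s|},\qquad B_e(\zeta):=\sum_{s\in S}|e(s)|\,w_s(\zeta).$$

**Lemma 1.** *There is $C\in(2k)^{O(k)}$, $C\ge1$, with the following property. Let $S$ be adapted to $r$. Call $v\in\mathbb R^S$ **safe** if no $g\in\mathcal R_{j-1}$ satisfies $|g-r|\le CB_{v-r}$ on $[n]$. If $u$ and $v$ are safe, then $r_u,r_v$ have no poles in $[n]\setminus S$, and*
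$$|r_u-r_v|\le CB_{u-v}\quad\text{on }[n]\setminus S.$$

The inequality also holds on $S$ whenever $r_u=u$ and $r_v=v$ there, since $w_s(s)=1$. The vector $r|S$ is safe, because two functions of type $j$ that agree at $2j$ points coincide.

*Proof.* **Step 1: making the poles finite.** Choose $a\in[n,2n]$ with $|a+z|\ge n/(4k)$ for every finite pole $z$, and substitute $\xi=\mu(x):=ax/(a+x)$. The map
$$(p,q)\mapsto\big(a(a-\xi)^{j-1}p(x),\ (a-\xi)^jq(x)\big)$$
is a linear bijection on pairs of type $j$. For every $j$, it multiplies function values by $1+x/a$, which lies in $[1,2]$ on $[n]$. It preserves (1) when the data are multiplied likewise. Each pole $z$ goes to the finite point $\mu(z)$.

For $x\in[n]$, and $z$ a pole or a point of $[n]$,
$$|\mu(z)-\mu(x)|=\frac{a^2|z-x|}{|a+z|(a+x)}\asymp\Delta(x,z).$$
Indeed, $|a+z|\asymp n$ if $|z-x|\le6n$, and $|a+z|\asymp|z-x|$ otherwise. The case $z=\infty$ follows by taking a limit.

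We now work on $X:=\mu([n])$ and keep the old names for the transformed objects. Redefine $d(\zeta):=\max\{1,\operatorname{dist}(\zeta,X)\}$, which is $1$-Lipschitz on $\mathbb C$. The scales $d_s$ and the values of $B_e$ at the samples change by $(2k)^{O(1)}$ factors, which we absorb in $C$. We now have $\deg q=j$, and (A1)–(A3) give
$$|s-z_s|\preceq d_s,\qquad d_s\preceq|s-s'|\quad(s'\in S\setminus\{s\}),\qquad d_s\preceq|x-z_s|\quad(x\in X\setminus S).\tag{2}$$
Fix $\theta\le1/(10k)$ with $1/\theta\preceq1$ such that $|x-z_s|\ge8k\theta d_s$ for all $s\in S$ and $x\in X\setminus S$.

**Step 2: nearby poles imply stability.** Call a polynomial of degree $j$ *close* if its zeros $\tilde z$ can be matched to the poles $z$ of $r$ with $|\tilde z-z|\le4k\theta d(z)$.

Suppose that (1) has solutions with close denominators $q_u,q_v$ for the data $u,v$. Up to scaling, $Q:=q_uq_v=\prod_{s\in S}(\zeta-\tilde z_s)$, where $|\tilde z_s-z_s|\le4k\theta d_s$. The polynomial $(r_u-r_v)Q$ has degree below $2j$ and takes the value $(u(s)-v(s))Q(s)$ at $s$. By Lagrange's formula,
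$$(r_u-r_v)(\zeta)=\sum_{s\in S}(u(s)-v(s))\,\frac{s-\tilde z_s}{\zeta-\tilde z_s}\prod_{s'\ne s}\frac{s-\tilde z_{s'}}{s-s'}\cdot\frac{\zeta-s'}{\zeta-\tilde z_{s'}}.$$
Assume $d_s\preceq|\zeta-\tilde z_s|$ for all $s$. By (2) and the triangle inequality, the first fraction has modulus $\preceq w_s(\zeta)$, and every other fraction has modulus $\preceq1$. Thus
$$|(r_u-r_v)(\zeta)|\lesssim B_{u-v}(\zeta)\qquad\text{whenever }d_s\preceq|\zeta-\tilde z_s|\text{ for all }s.\tag{3}$$
The condition holds on $X\setminus S$ by the choice of $\theta$. It remains to show that safe data have a solution with a close denominator.

**Step 3: following the poles.** Put
$$\rho(\zeta):=\min_z\frac{|\zeta-z|}{d(z)},\qquad U_\sigma:=\{\zeta:\rho(\zeta)\le\sigma\},$$
where $z$ ranges over the poles of $r$. The set $U_\theta$ is a union of at most $k$ discs. Two intersecting discs have radii within a factor $(1+\theta)/(1-\theta)$, so the radii in a connected component are within a factor $2$. Hence the component of $z$ has diameter at most $4k\theta d(z)$.

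Let $v$ be safe, and consider (1) for the data $r+t(v-r)$ on $S$. At $t=0$ its solution space is spanned by $(p,q)$. The signed maximal minors of the system, divided by their greatest common divisor, therefore give a solution $(p_t,q_t)$ that is polynomial in $t$ and never zero. The $j$ zeros of $q_t$ move continuously on the Riemann sphere. Let $m(t)\in[0,\infty]$ be the largest value of $\rho$ at these zeros, so that $m(0)=0$.

As long as $m$ stays at most $\theta$, each component of $U_\theta$ keeps its number of zeros, and $q_t$ is close. If this lasts until $t=1$, we are done.

Otherwise there is $t\in(0,1)$ such that $q_t$ is close, $m(t)>\theta/2$, and $q_t$ has no zero in $S$. The first two conditions hold on an interval, and the last excludes finitely many $t$. Put $h:=p_t/q_t-r$ and $B:=B_{v-r}$. By (3) off $S$, and directly on $S$,
$$|h|\lesssim B\quad\text{on }X.\tag{4}$$

**Step 4: discarding the poles that escaped.** Let $\gamma:=\theta/(100k)$, and let $Y$ consist of $X$ and the zeros of $qq_t$. Choose $\sigma\in[\theta/4,\theta/2]$ with $|\rho(b)-\sigma|\ge\gamma$ for every $b\in Y$. This is possible because only the at most $3k$ nodes and zeros of $q_t$ impose a restriction. We may also assume that no two circles defining $U_\sigma$ are tangent.

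We claim that
$$d(\zeta)+d(b)\preceq|\zeta-b|\qquad(\zeta\in\partial U_\sigma,\ b\in Y).\tag{5}$$
If $\rho(b)\ge\sigma+\gamma$, take a pole $z$ attaining $\rho(\zeta)=\sigma$. Then $|\zeta-b|\ge\gamma d(z)\asymp d(\zeta)$. If $\rho(b)\le\sigma-\gamma$, take $z$ attaining $\rho(b)$. Then $|\zeta-b|\ge\gamma d(z)\asymp d(b)$. Either bound implies (5), since $d$ is $1$-Lipschitz. In particular, (3) gives $|h|\lesssim B$ on $\partial U_\sigma$.

Let $g$ be the sum of the principal parts of $p_t/q_t$ at its poles in $U_\sigma$. It is real, since $U_\sigma$ is symmetric under conjugation, and it has no pole in $X$. It has type $j-1$, since $m(t)>\sigma$. All poles of $r$ lie inside $U_\sigma$, so for $x\in X$ the residue theorem gives
$$g(x)-r(x)=h(x)\mathbf 1_{U_\sigma}(x)+\frac1{2\pi i}\oint_{\partial U_\sigma}\frac{h(\zeta)}{x-\zeta}\,d\zeta.\tag{6}$$
For $\zeta\in\partial U_\sigma$ we have $d(\zeta)\le d_s+|\zeta-s|$ and, by (5), $d(\zeta)\preceq|x-\zeta|$. Hence
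$$d(\zeta)\,(d_s+|x-s|)\preceq(d_s+|\zeta-s|)\,|x-\zeta|,
\qquad\text{that is,}\qquad
\frac{w_s(\zeta)}{|x-\zeta|}\preceq\frac{w_s(x)}{d(\zeta)}.$$
The integral of $1/d(\zeta)$ with respect to arc length on $\partial U_\sigma$ is $O(k)$. By (4) and (6), $|g-r|\lesssim B$ on $X$. For a suitable $C$, this contradicts the safety of $v$. $\square$

## B Choosing the nodes; proof of Theorem 1

Given $r\in\mathcal R_j\setminus\mathcal R_{j-1}$, call a pole $z$ *small* if $d(z)\le K$, and *large* otherwise. Choose nodes as follows.

- Process the small poles in any order. Give each the two unused points of $[n]$ nearest to $c(z)$.
- Give each large pole two independent uniform points of $I_z:=\{x\in[n]:|x-c(z)|\le d(z)\}$. Note that $|I_z|\ge d(z)$.

The nodes are independent. Each node $s$ lies within $2kd_s$ of $c(z_s)$, and takes any given value with probability at most $K/d_s$.

The second part of the next lemma uses the standard split of a maximal function into short and long intervals, as in Coifman & Rochberg (1980).

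**Lemma 2.** *With probability at least $9/10$, the nodes are distinct and adapted to $r$. For each fixed $e:[n]\to\mathbb R$, with probability at least $9/10$, every node $s$ satisfies*
$$\mathcal Me(s)\,w_s(x)\le K\,\mathcal Me(x)\quad\text{for all }x\in[n],\qquad|e(s)|\le K\|e\|_1/d_s.\tag{7}$$

*Proof.* Conditions (A1) and (A3) hold by construction. Let $s$ belong to a large pole, and let $s'$ be any other node. At most $2d_s/K+1\le3d_s/K$ integers lie within $d_s/K$ of $s'$, so this pair violates (A2) with probability at most $3/K$. The union bound gives $12k^2/K=1/10$. If no such violation occurs, all nodes are distinct, which gives (A2) for the small poles as well.

For (7), assume $e\ne0$. For an interval $I$, let $A(I)$ be the largest average of $|e|$ over an interval containing $I$. Extending that interval until it contains $x$ shows that
$$\mathcal Me(x)\ge A(I)\frac{|I|}{|I|+|x-s|}\qquad(s\in I).\tag{8}$$
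For a small pole, (7) follows from $d_s\le K$ and (8) with $I=\{s\}$.

For a large pole, put $I=I_z$. By (8) and $A(I)\le\|e\|_1/|I|$, both inequalities in (7) hold unless $\mathcal Me(s)>KA(I)$. Each such $s$ lies in an interval $J$ with average above $KA(I)$. Necessarily $|J|<|I|$, since otherwise the average over $I\cup J$ would exceed $A(I)$. So all these intervals lie in one interval containing $I$, of length at most $3|I|$, on which $|e|$ has total mass at most $3|I|A(I)$.

A minimal subfamily with the same union covers each point at most twice. Hence there are at most $6|I|/K$ such points $s$. The union bound gives failure probability at most $12k/K\le1/10$. $\square$

*Proof of Theorem 1.* Put $W:=\mathcal M(y-r)$. Suppose that $r_j\in\mathcal R_j$ satisfies $|y-r_j|\le\alpha W$ on $[n]$. Initially this holds with $j=k$, $r_k=r$ and $\alpha=1$.

If $j=0$, then $r_j=0\in G_k(y)$. If $r_j\in\mathcal R_{j-1}$, decrease $j$. Otherwise, Lemma 2 gives a set $S$ adapted to $r_j$ that satisfies (7) for the original residual $e=y-r$. Therefore
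$$B_{y-r_j}\le2kK\alpha W\quad\text{on }[n].$$
If $y|S$ is safe, Lemma 1 and genericity give $|y-r_{y|S}|\le(1+2kKC)\alpha W$, and we stop. If it is not safe, then by definition some $r_{j-1}\in\mathcal R_{j-1}$ satisfies this same bound, and we continue. This proves the pointwise claim with $C_k=(1+2kKC)^k$.

Since $\mathcal Me(x)\le\sum_{x'}|e(x')|/(1+|x-x'|)$, we have $\|\mathcal Me\|_1\le L\|e\|_1$. For $p>1$, the one-dimensional Hardy–Littlewood inequality states that $\|\mathcal Me\|_p\le\frac2{1-1/p}\|e\|_p$. As $G_k(y)$ is finite, we may pass to the infimum over $r$. $\square$

## C Analysis of Algorithms 1 and 2; proof of Theorem 2

Put $\Gamma:=2kKLC$ and $\eta:=\epsilon/(20k\Gamma)$. Since $\|w_s\|_1\le Ld_s$,
$$|e(s)|\le Kt/d_s\ \text{ for all }s\in S\quad\Longrightarrow\quad C\|B_e\|_1\le\Gamma t.\tag{9}$$
Fix a call to TRIAL with $\lambda=\ell(g)>0$. At all times $|Z|\le N+2k+2$. Hence a hop returns any given $x$ with probability at least
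$$\frac{1}{|Z|\,L\,(1+\operatorname{dist}(x,Z))}\ge\frac{N^{-O(1)}}{1+\operatorname{dist}(x,Z)}.\tag{10}$$

### C.1 Moving the hidden poles

**Lemma 3.** *Let $h\in\mathcal R_{2k}$, $T\ge8k$ and $[a,a+2T]\subseteq[1,n]$. If $h$ has no pole in $T/2\le|\zeta-a|\le4T$, then $|h(\zeta)|\lesssim\|h\|_1/T$ on the circle $|\zeta-a|=T$.*

*Proof.* Split $[a+T,a+2T]$ into $4k$ equal intervals. In every second interval, choose an integer $x_i$ minimizing $|h|$. These $2k$ points are $T/(4k)$-separated, and $|h(x_i)|\le8k\|h\|_1/T$. Let $Q$ be the reduced denominator of $h$. Its zeros are at distance at least $T/2$ from $\zeta$, and $|x_i-\zeta|\le3T$, so $|Q(x_i)/Q(\zeta)|\le7^{2k}$. Now apply Lagrange's formula at the $x_i$ to $hQ$, which has degree below $2k$. $\square$

Call a pole $z$ *hidden* if $\operatorname{dist}(c(z),Z)>N^{2k+2}d(z)$. A pole at $\infty$ is never hidden.

**Lemma 4.** *Let $r\in\mathcal R_j$ have $\ell(r)\le3\lambda/2$. With probability at least $N^{-O(k^2)}$, after Line 3 of Algorithm 2 there is $r'\in\mathcal R_j$ with no hidden poles and $\ell(r')\le\ell(r)+\eta\lambda/4$.*

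*Proof.* We modify $r$ after each hop, keeping its loss at most $2\lambda$. Suppose that it has a hidden pole $z$. Put $a:=c(z)$ and $D:=\operatorname{dist}(a,Z)$. Since $1,n\in Z$, we have $[a-D,a+D]\subseteq[1,n]$. Also $|z-a|\le d(z)<D/N^{2k+2}$.

Consider the $k$ disjoint annuli
$$R\le|\zeta-a|<N^2R,\qquad R=D/(2N^{2i}),\quad i\in[k].$$
All of them surround $z$, so one contains no pole of $r$. Fix its inner radius $R$, and note that $R\ge N^2/2\ge8k$. By Line 1, $g$ has no pole in $|\zeta-a|<N^2R$.

Let $f$ be the sum of the principal parts of $r$ in $|\zeta-a|<R$. Put $h:=r-g$, so that $\|h\|_1\le3\lambda$. Apply Lemma 3 with $T=N^2R/5$ and with $T=2R$. Cauchy's formula on these two circles gives, respectively,
$$|(h-f)(x)|\lesssim\frac{\lambda}{N^2R}\qquad(|x-a|\le NR),\tag{11}$$
$$|f(x)|\lesssim\frac\lambda{|x-a|},\qquad|f'(x)|\lesssim\frac\lambda{|x-a|^2}\qquad(|x-a|\ge4R).\tag{12}$$

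For an integer $|m|\le R$, define $\tilde r(x):=r(x)-f(x)+f(x-m)$. The function $f$ is real and has no integer pole. If it has $l$ poles, then $r-f$ has type $j-l$. Hence $\tilde r\in\mathcal R_j$.

Put $u:=(y-g)-(h-f)$, so that $y-r=u-f$ and $y-\tilde r=u-f(\cdot-m)$. The interval $J:=\{x\in[n]:|x-a|\le NR\}$ misses $Z$. By Line 2 and (11), $\sum_J|u|\lesssim\lambda/N$. By (12),
$$\sum_{x\in J}|f(x-m)|-\sum_{x\in J}|f(x)|\lesssim\frac\lambda N,\qquad
\sum_{x\in[n]\setminus J}|f(x-m)-f(x)|\lesssim\frac\lambda N.$$
In the first expression, all terms cancel except at most $2R$ near the ends of $J$. The second bound follows from the mean value theorem. Thus $\ell(\tilde r)-\ell(r)\lesssim\lambda/N$. For large enough $c^*$, this increase is at most $\eta\lambda/(4k)$.

By (10), with probability at least $N^{-O(k)}$ the next hop equals $a+m$ for some $|m|\le R$. In that event, replace $r$ by the corresponding $\tilde r$. Its pole $z+m$ satisfies $c(z+m)\in Z$. No pole $z'$ that already satisfied $c(z')\in Z$ has moved, because $R+1<D$. So after at most $j$ successful hops no hidden pole remains. $\square$

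### C.2 One trial

**Lemma 5.** *Under the respective hypothesis, each conclusion below holds with probability at least $N^{-O(k^2)}$.*

*(a) If $10\Gamma\,\mathrm{opt}_j<\lambda\le2\,\mathrm{opt}_{j-1}$, then $\ell(r_{y|S})\le2\Gamma\,\mathrm{opt}_j$.*

*(b) If $\mathrm{opt}_{j-1}\ge\mathrm{opt}_j+\eta\lambda$, then $\ell(r_v)\le\mathrm{opt}_j+\eta\lambda$.*

*Proof.* Suppose $r'\in\mathcal R_j\setminus\mathcal R_{j-1}$ has no hidden poles, and consider its random nodes from Appendix B. Each possible value of a node $s$ has probability at most $K/d_s$ there. By (10), it has probability at least $N^{-O(k)}/d_s$ under a hop. Both distributions on $2j$-tuples are products. By Lemma 2, with probability at least $N^{-O(k^2)}$, Line 4 therefore gives a set adapted to $r'$ that satisfies (7) for two prescribed functions $e$.

(a) Take $r\in\mathcal R_j$ with $\ell(r)<\lambda/(10\Gamma)$, and suppose the event of Lemma 4 occurs. Then $\ell(r')\le\lambda/(8\Gamma)$, so the $\ell_1$ distance from $r'$ to $\mathcal R_{j-1}$ is at least $3\lambda/8$.

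Suppose further that $S$ is adapted to $r'$ and satisfies (7) for $y-r'$ and $y-r$. By (9),
$$C\|B_{y-r'}\|_1\le\lambda/8,\qquad C\|B_{r-r'}\|_1\le\lambda/4.$$
Thus $y|S$ and $r|S$ are both safe for $r'$. Lemma 1 and (9) give $\|r_{y|S}-r\|_1\le\Gamma\ell(r)$, so $\ell(r_{y|S})\le2\Gamma\ell(r)$. The probability bound is uniform in $r$, so we may let $\ell(r)$ decrease to $\mathrm{opt}_j$.

(b) Take $r\in\mathcal R_j$ with $\ell(r)\le\mathrm{opt}_j+\eta\lambda/4$. Lemma 4 applies because $\mathrm{opt}_j\le\lambda$. In its event, $\ell(r')\le\mathrm{opt}_j+\eta\lambda/2\le2\lambda$, and $r'$ is at distance at least $\eta\lambda/2$ from $\mathcal R_{j-1}$.

Suppose $S$ is adapted to $r'$ and satisfies (7) for $y-r'$, so that $|y(s)-r'(s)|\le2K\lambda/d_s$. With probability at least $N^{-O(k)}$, Line 5 then chooses, for every $s$,
$$d_s/2<D_s\le d_s\qquad\text{and}\qquad|v(s)-r'(s)|\le\frac{K\eta\lambda}{3\Gamma d_s}.$$
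By (9), $C\|B_{v-r'}\|_1\le\eta\lambda/3$, so $v$ is safe. It is also regular almost surely. Lemma 1 gives $\|r_v-r'\|_1\le\eta\lambda/3$, which proves (b). $\square$

### C.3 Proof of Theorem 2

By the number of repetitions, with probability at least $1-\delta$, the applicable conclusion of Lemma 5 is achieved in each of the $2k$ rounds. We use (a) in first rounds and (b) in second rounds. If the loss ever reaches zero, there is nothing to prove.

Put $\epsilon':=\epsilon/(2k)$, so that $(1+\epsilon')^k\le1+\epsilon\le2$. We show by induction that $\ell(g)\le(1+\epsilon')^j\mathrm{opt}_j$ after iteration $j$. This holds for $j=0$.

After the first round of iteration $j$ we have $\ell(g)\le10\Gamma\,\mathrm{opt}_j$, since either this already held or Lemma 5(a) applies. In the second round, therefore, $\eta\lambda\le\epsilon'\mathrm{opt}_j$. If $\mathrm{opt}_{j-1}\ge(1+\epsilon')\mathrm{opt}_j$, Lemma 5(b) gives $\ell(g)\le(1+\epsilon')\mathrm{opt}_j$. Otherwise the fit from iteration $j-1$ already satisfies the claim, and the loss never increases.

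**Running time.** The points $c(z)$ in Line 1 of Algorithm 2 are found by binary search with Routh–Hurwitz root counts, in $k^{O(1)}\log n$ operations. The scan, the hops, the linear systems and the loss evaluations take $k^{O(1)}n$ operations per trial. There are $N^{O(k^2)}\log(1/\delta)$ trials. $\square$

## D Lower bounds; proof of Theorem 3

All three parts use the following limit argument. Let $y_m$ be generic signals such that each $y_m(x)$ tends either to a finite value $y(x)$ or to $\infty$. Suppose that infinitely many $y_m$ have an interpolant of loss at most $\Lambda$.

Normalize the coefficient vectors of these interpolants. Pass to a subsequence on which the node set $S$, of size $2j$, is fixed, and the coefficients and absolute residuals converge. We obtain a nonzero pair $(p,q)$ of type $j$, and $e\ge0$ with $\|e\|_1\le\Lambda$. Wherever $y_m(x)\to\infty$ we have $q(x)=0$. At every other sample,
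$$|p(x)-y(x)q(x)|=e(x)|q(x)|,\qquad\text{and }p(x)=y(x)q(x)\text{ if }x\in S.\tag{13}$$
It suffices to bound $\|e\|_1$ from below. Any strictly smaller bound then holds for all interpolants of $y_m$, once $m$ is large.

**Part 1.** Translate the sample times to $0,\dots,n-1$, and let $T$ be the last $k-1$ of them. Take $y_m\to\infty$ on $T$, $y(0)=0$, and $y(x)=1/x$ elsewhere.

Outside $T$, the function $1/(x+1)$ has loss at most $2$ against $y$. For each $t\in T$, add a term $b_t\tau/(x-t+\tau)$ with $b_t=y_m(t)-1/(t+1)$. As $\tau\to0$, this corrects the value at $t$ and has vanishing effect elsewhere. Hence $\mathrm{opt}_k\le3$ for large $m$.

By (13), $q\not\equiv0$, since otherwise $p$ would have at least $k$ zeros. So $q=\omega\tilde q$, where $\omega(x):=\prod_{t\in T}(1-x/t)$ and $\deg\tilde q\le1$. We claim that
$$\frac pq=\frac{\tilde p(x)}{\omega(x)(1-\beta x)},\qquad\deg\tilde p<k,\qquad\text{with }\beta=0\text{ or }\tilde p(0)=0.$$
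If $\tilde q$ is constant, take $\beta=0$. If $\tilde q(0)=0$, then $p(0)=0$ by (13), and cancelling $x$ again gives $\beta=0$. In the remaining case $j=k$ and $q(0)\ne0$. The polynomial $xp-q$ is then nonzero and has degree at most $k$. It vanishes on $S\setminus(T\cup\{0\})$, while $|S\setminus T|\ge k+1$. Thus $0\in S$, and $p(0)=0$. This proves the claim.

Factor
$$\omega(x)(1-\beta x)-x\tilde p(x)=\prod_{l=1}^k(1-\alpha_lx),$$
where $\alpha_l\in\mathbb C$ and $|\alpha_1|$ is largest. If $\tilde p(0)=0$, comparing linear terms gives $\beta=\sum_l\alpha_l-\sum_{t\in T}1/t$. So in all cases $|\beta|\le k|\alpha_1|+2k/n$.

Consider an integer $1\le x\le n/2$ such that $|\alpha_l|x\notin(1/2,2)$ for every $l$. Then
$$|1-\alpha_lx|\ge\frac{1+|\alpha_l|x}3,\qquad|1-\beta x|\le2k(1+|\alpha_1|x),\qquad0<\omega(x)\le1.$$
By (13), $e(x)\ge1/(2k3^kx)$. Each $l$ excludes a set of integers whose reciprocals sum to at most $1+\ln4<3$. Therefore
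$$\|e\|_1\ge\frac{\ln(n/2)-3k}{2k\,3^k}.$$

**Part 2.** Let $y=0$ on $\{1,\dots,k\}$ and $y=1$ on $\{k+1,\dots,2k+1\}$. Put
$$H:=\binom{2k-1}k\ge3,\qquad u(x):=\prod_{a=2}^k(x-a),\qquad v(x):=\frac1k\prod_{b=k+1}^{2k}(x-b).$$
The function $u/(u+v)$ has type $k$ and equals $y$ on $\{2,\dots,2k\}$. Direct evaluation gives $|u/v|=1/H$ at $x=1$, and $|v/u|=1/H$ at $x=2k+1$. Its loss is thus at most $2/(H-1)\le3/H$. Hence $\mathrm{opt}_k\le4/H$ for $y_m$ when $m$ is large.

If $y$ vanishes at $j$ or more nodes, then $p\equiv0$. Since $q$ has at most $k$ zeros, (13) gives $e(x)=1$ at one of the last $k+1$ samples. Otherwise $y=1$ at $j+1$ or more nodes, so $p\equiv q$. Then $q$ has fewer than $k$ zeros, and $e(x)=1$ at one of the first $k$ samples. In both cases $\|e\|_1\ge1$.

**Part 3.** Take the sample time $0$ with $y(0)=0$, and $n-1$ distinct times in $[1,1+1/n]$ with $y(x)=1/x$. The constant function $1$ has loss at most $2$, so $\mathrm{opt}_1\le3$ for large $m$.

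If $j=1$ and $0\notin S$, then $q=xp$ with $p$ a nonzero constant, which contradicts (13) at $0$. So $j=0$ or $0\in S$, and either way $p\equiv0$. Since $q$ has at most one zero, $\|e\|_1\ge(n-2)/2$. $\square$
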